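\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Sol}{SOL}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Po}{\mathcal{P}}

\begin{document}

\title{Counting the solutions of semi-polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest number of solutions that a variational inequality can stably have when its convex constraint set $K\subset\R^n$ is fixed and its map is polynomial of degree at most $d$. First, if $K$ is not semi-algebraic, this number is at least $(3/2-o(1))d^n$, and the constant $3/2$ is optimal in the plane. Second, if $K$ is semi-algebraic, it equals $d^n+\delta d^{n-1}+O(d^{n-2})$, where $\delta$ is the degree of the boundary of $K$. Thus solution counts alone decide whether $K$ is semi-algebraic. Third, for a convex body bounded by a nonsingular algebraic hypersurface, we find the number exactly for all large multiples $d$ of $\delta(\delta-1)$.
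\end{abstract}

\section{Introduction}

Following Hieu \cite{Hieu}, a variational inequality is called \emph{semi-polynomial} when its map is polynomial and its constraint set $K$ is any closed convex set. It is called \emph{polynomial} when $K$, too, is described by polynomials. By \cite[Theorem 5.2]{Hieu}, the solution map $P\mapsto\Sol(K,P)$ is generically finite-valued if $K$ is given by convex polynomial inequalities and affine equations whose active gradients are linearly independent. A version in which only the constant term of $P$ varies was obtained in \cite{LLP}.

Less is known about the size of these finite values. Nie, Sun, Tang and Zhang \cite{NSTZ} used intersection theory to bound the number of Karush--Kuhn--Tucker points for generic polynomial data. For $K=\R^n_+$, the bound $(d+1)^n$ and an example attaining it appear in \cite[Remark 4.1]{HIST}. For a related homogeneous problem on the sphere, Kozhasov \cite{Koz} showed that all eigenvectors of a generic symmetric tensor can be real. We know of no result that determines the count on a general prescribed set, where the solutions must be real, feasible, and have multipliers of the correct sign.

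In this paper, we ask whether the number of solutions reveals if the constraint set is semi-algebraic. We show that it does. Let $K\subset\R^n$, $n\geq2$, have nonempty interior, and let $N_d(K)$ be the largest number of solutions guaranteed on some open set of maps of degree at most $d$. First, if $K$ is not semi-algebraic, then
$$N_d(K)\geq \tfrac32\,d^n-c_n\,d^{\,n-1/2},$$
where $c_n$ depends only on $n$. Second, if $K$ is semi-algebraic and its boundary has degree $\delta$, then
$$N_d(K)=d^n+\delta d^{n-1}+O(d^{n-2}).$$
Neither result needs a constraint qualification. Third, for every convex body given by one nonsingular polynomial constraint and all large multiples $d$ of $\delta(\delta-1)$, the number $N_d(K)$ is exactly one less than the B\'ezout-type count of complex Karush--Kuhn--Tucker points.

Several of the tools are classical. The quadratic lower bound for the number of zeros of a polynomial on a transcendental plane curve comes from counting coefficients (see, e.g., \cite{CP}). Lemma \ref{box} is in the spirit of the theorem on separately algebraic functions in \cite{BM}. Building real solutions by successive small perturbations goes back to Harnack and Hilbert. Moving divisors onto real points by means of the Jacobian is an idea we take from Scheiderer \cite{Sch}; see also \cite{Rog}.

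Section \ref{sec:pre} defines $N_d(K)$ and proves that almost every problem has finitely many solutions, whatever $K$ is. Section \ref{sec:con} contains two lemmas for producing solutions. Sets that are not semi-algebraic are treated in Section \ref{sec:gap}, and semi-algebraic sets in Section \ref{sec:alg}.

\section{Preliminaries}\label{sec:pre}

Here we introduce the quantity to be studied and the terminology used in the constructions.

\subsection{Variational inequalities and the number of solutions}

\emph{In what follows, $n\geq2$ and $K\subset\R^n$ is closed and convex with nonempty interior.} A convex set without interior can be viewed inside its affine hull. For $d\geq1$, let $\Po_d$ be the space of polynomial maps $\R^n\to\R^n$ of degree at most $d$, and put
$$\Sol(K,P)=\{x\in K:\ \langle P(x),z-x\rangle\geq0\ \ \forall z\in K\}.$$

\begin{definition}
$N_d(K)$ is the supremum of the integers $N$ such that $|\Sol(K,P)|\geq N$ for all $P$ in some nonempty open subset of $\Po_d$.
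\end{definition}

An invertible substitution $x=Lx'+v$ replaces $P$ by $L^TP(Lx'+v)$. Hence $N_d(K)$ does not depend on the affine coordinates.

Let $K^\infty$ be the recession cone of $K$ and $P^\infty$ the leading homogeneous part of $P$. One calls $(K,P)$ an \emph{$R_0$-pair} if $\Sol(K^\infty,P^\infty)=\{0\}$. In that case $\Sol(K,P)$ is bounded \cite[Proposition 3.1]{Hieu}. The next statement is a measure-theoretic version of the genericity theorems of \cite{Hieu} that holds for every $K$.

\begin{proposition}\label{ae}
For almost every $P\in\Po_d$, the pair $(K,P)$ is an $R_0$-pair and $|\Sol(K,P)|$ is finite; this number is odd if $K$ is compact. Moreover, $N_d(K)$ is the essential supremum of $|\Sol(K,P)|$ over $\Po_d$.
\end{proposition}

\begin{proof}
Let $H$ be a homogeneous polynomial map of degree $d$ and $p\in\R^n$. Suppose that $x\in\Sol(K^\infty,H+x_i^dp)$ and $x_i\neq0$. Then $x$ is the projection onto $K^\infty$ of the point $z=x-|x_i|^{1-d}(H(x)+x_i^dp)$, and
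$$p=-x_i^{-d}\big(H(x)+|x_i|^{d-1}(z-x)\big).$$
As a function of $z$, the right-hand side is locally Lipschitz on an open cone and constant along rays. Its range is therefore a null set. By Fubini's theorem, almost every $P$ gives an $R_0$-pair.

Let $\Pi$ be the projection onto $K$. The solutions correspond bijectively to the zeros of the locally Lipschitz normal map $\Phi_P(z)=P(\Pi z)+z-\Pi z$ (see \cite{FP}). By Rademacher's theorem and the area formula, for almost every constant term of $P$, the map $\Phi_P$ has an invertible derivative at each of its zeros. Such zeros are isolated and have local degree $\pm1$. For an $R_0$-pair they form a compact set, so they are finitely many. They persist under small changes of $P$. Thus $|\Sol(K,P)|\leq N_d(K)$ almost everywhere, which gives the last assertion.

If $K$ is compact, then $\Phi_P(z)-z$ is bounded. The local degrees then add up to $1$, and the number of zeros is odd.
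\end{proof}

\subsection{Sheets, slices and stable zeros}

Put $k=n-1$ and write $x=(u,y)\in\R^k\times\R$. Let $\Omega\subset\R^k$ and $J\subset\R$ be the projections of $\inte K$. For $c\in J$, the set $\inte K\cap\{y=c\}$ is the \emph{slice} at height $c$. On $\Omega$, each of the functions
$$\varphi_-(u)=\inf\{y:(u,y)\in K\},\qquad \varphi_+(u)=\sup\{y:(u,y)\in K\}$$
is either identically infinite or finite and continuous. The first is convex and the second is concave. Their graphs, possibly empty, are the \emph{lower} and \emph{upper sheets} of $\partial K$. A boundary point lies on one of the sheets unless it has a supporting hyperplane parallel to the $y$-axis.

\begin{definition}
Let $\varphi$ be continuous on an open set $U\subset\R^k$. A map $h:\R^n\to\R^k$ has $N$ \emph{stable zeros} on the graph of $\varphi$ if there are $N$ bounded connected open sets, with disjoint closures contained in $U$, on each of which the Brouwer degree of $u\mapsto h(u,\varphi(u))$ at $0$ is defined and nonzero.
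\end{definition}

Stable zeros survive small perturbations of $h$. They also survive multiplication of $h$ by a continuous function that has no zero on the graph.

\section{Construction of solutions}\label{sec:con}

The two lemmas of this section turn interpolation on a curve into stable zeros on a graph, and stable zeros into solutions.

\begin{lemma}\label{cluster}
Let $\varphi$ be continuous on an open set $U\subset\R^k$, and let $q_1,\dots,q_{k-1}\in\R[u]$ have degree at most $s$. Let $\Lambda\subset U$ be a union of $r$ disjoint open arcs of $\{q_1=\dots=q_{k-1}=0\}$ along which the gradients of the $q_i$ are independent. Suppose that the functions $g(u,\varphi(u))$, where $g$ is a polynomial of degree at most $e$, form a space of dimension $m$ on $\Lambda$. Then some polynomial map $G:\R^n\to\R^k$ of degree at most $e$ has at least $(m-r)\lfloor e/s\rfloor^{k-1}$ stable zeros on the graph of $\varphi$.
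\end{lemma}

\begin{proof}
There are $m$ points of $\Lambda$ at which $g(u,\varphi(u))$ can be given arbitrary values. Choose $g$ so that these values alternate in sign along each arc. We obtain at least $m-r$ disjoint compact subarcs at whose ends $g(u,\varphi(u))$ has opposite signs.

Near each subarc, complete $q_1,\dots,q_{k-1}$ to a smooth coordinate system by a parameter $t$ which runs through $[0,1]$ on the subarc. For small $\eta>0$, the tubes $\{0\leq t\leq1,\ |q_i|\leq\eta\}$ are disjoint, lie in $U$, and still carry opposite signs of $g(u,\varphi(u))$ at their two ends. Let $T$ be a polynomial of degree $\lfloor e/s\rfloor$ whose roots are simple and lie in $(-\eta,\eta)$, and put
$$G=\big(g,T(q_1),\dots,T(q_{k-1})\big).$$
Each tube contains $\lfloor e/s\rfloor^{k-1}$ disjoint coordinate boxes in which every component of $G(u,\varphi(u))$ has opposite signs on the corresponding pair of faces. The degree on such a box is $\pm1$.
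\end{proof}

\begin{lemma}\label{flat}
Let $h:\R^n\to\R^k$ and $T:\R\to\R$ be polynomial of degree at most $d$. Suppose that $h$ has altogether $N$ stable zeros on the following graphs:
\begin{description}
\item[\rm(a)] the slices whose heights are simple roots of $T$;
\item[\rm(b)] the part of the lower sheet where $T(y)>0$;
\item[\rm(c)] the part of the upper sheet where $T(y)<0$.
\end{description}
Then $N_d(K)\geq N$.
\end{lemma}

\begin{proof}
Put $P=(h,\varepsilon T(y))$ with $\varepsilon>0$ small, and let $Q=(Q',Q_n)\in\Po_d$ be sufficiently close to $P$. We show that each of the $N$ open sets $O$ carrying the stable zeros gives its own point of $\Sol(K,Q)$.

In case (a), let $c$ be the root. For small $\rho>0$, the set $\overline O\times[c-\rho,c+\rho]$ lies in $\inte K$, and on its interior $P$ has the same degree as $(h(u,c),\varepsilon T(y))$. This degree is nonzero, so $Q$ has a zero there.

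In case (b), mollification gives smooth locally convex functions $\varphi_j$ which converge uniformly to $\varphi_-$ near $\overline O$ and have uniformly bounded gradients. If $\varepsilon$ is small and $Q$ is close to $P$, then $Q_n>0$ on the sheet over $\overline O$, and for every $j$ the map
$$u\mapsto Q'(u,\varphi_-(u))+Q_n(u,\varphi_-(u))\nabla\varphi_j(u)$$
has nonzero degree on $O$. Take a zero for each $j$ and pass to a subsequence. In the limit we get $x=(u,\varphi_-(u))$ with $u\in\overline O$, and a subgradient $\xi$ of $\varphi_-$ at $u$, such that $-Q(x)=Q_n(x)(\xi,-1)$. This vector is an outer normal to $K$ at $x$, so $x$ is a solution. Case (c) follows by reflecting $y$.
\end{proof}

\begin{remark}\label{grid}
Fix $c_0\in J$. There is a map $\theta(u)=(\theta_1(u_1),\dots,\theta_k(u_k))$ of degree $d$ with $d^k$ nondegenerate zeros on the slice at height $c_0$. If $h$ equals a nonzero multiple of $\theta$ on $\{y=c_0\}$, then $h$ has $d^k$ stable zeros on every slice of height close enough to $c_0$.
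\end{remark}

\section{Constraint sets that are not semi-algebraic}\label{sec:gap}

We now show that a boundary lying on no algebraic hypersurface carries about $d^n/2$ solutions, while the interior still carries $d^n$.

\subsection{Stable zeros on a Zariski dense graph}

The main difficulty is that such a graph may be algebraic over every segment. The next lemma deals with this possibility. Boxes and segments are open and parallel to the axes.

\begin{lemma}\label{box}
Let $V$ be a finite-dimensional space of continuous functions on a box in $\R^k$. If the restriction of $V$ to each segment has dimension at most $r$, then its restriction to some smaller box has dimension at most $r^k$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=1$ being trivial. Write the box as $I\times B$. Choose $w\in B$ for which the dimension $r'\leq r$ of $V$ on $I\times\{w\}$ is maximal. Choose $t_1,\dots,t_{r'}\in I$ such that the evaluations at the points $(t_i,w)$ are independent. They remain independent when $w$ varies in a small box $B'$. By maximality, a function in $V$ is determined on $I\times B'$ by its restrictions to the sets $\{t_i\}\times B'$. Apply the induction hypothesis to these sets in turn, shrinking $B'$ each time. The resulting dimension is at most $r'r^{k-1}$.
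\end{proof}

\begin{proposition}\label{dense}
Let $\varphi$ be continuous on an open set $U\subset\R^k$, and let its graph be Zariski dense in $\R^n$. For every $e$, some polynomial map $G:\R^n\to\R^k$ of degree at most $e$ has at least $\frac12e^n-c\,e^{n-1/2}$ stable zeros on the graph, where $c$ depends only on $n$.
\end{proposition}

\begin{proof}
Put $s=\lceil\sqrt{2e+2}\,\rceil$. By enlarging $c$, we may assume that $e\geq ks$.

Suppose that over some segment in $U$ the graph lies on no plane algebraic curve of degree at most $e$. Lemma \ref{cluster}, with affine $q_i$ and $m=\binom{e+2}{2}$, then gives at least $e^n/2$ stable zeros. So we assume that no such segment exists.

\emph{Step 1: algebraic pieces.} For $l\geq e$, the functions $g(u,\varphi(u))$ with $\deg g\leq l$ span on each segment a space of dimension at most
$$\binom{l+2}{2}-\binom{l-e+2}{2}\leq e(l+1).$$
For large $l$ we have $(e(l+1))^k<\binom{l+k+1}{k+1}$. By Lemma \ref{box}, every box in $U$ therefore contains a box over which a nonzero polynomial vanishes on the graph. After shrinking the box, we may take this polynomial irreducible. It necessarily involves $y$.

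The union of these boxes is dense in $U$. Since the graph is Zariski dense, infinitely many nonproportional irreducible polynomials must occur. Select $e+1$ of them, $f_0,\dots,f_e$, with boxes $U_0,\dots,U_e$. For $i\neq j$, the resultant $R_{ij}(u)$ of $f_i$ and $f_j$ with respect to $y$ is a nonzero polynomial.

\emph{Step 2: a curve through all the pieces.} Choose general points $a_j\in U_j$; in particular, no $R_{ij}$ vanishes at $a_0$. We claim that they lie on a smooth irreducible curve $C\subset\PP^k$ which is the transversal intersection of $k-1$ real hypersurfaces of degree $s$. For $k=1$, take $C=\PP^1$.

Let $k\geq2$. Since $\binom{s+1}{2}\geq e+1$, there are forms $L_j$ of degree $s-1$ with $L_j(a_j)=1$ and $L_j(a_i)=0$ for $i\neq j$. Consider the linear system of forms of degree $s$ vanishing at all the $a_j$. With $\ell$ denoting a linear form, it contains
$$\ell L_j\quad(\ell(a_j)=0)\qquad\text{and}\qquad \ell^s-\ell\sum_j\ell(a_j)^{s-1}L_j\quad(\ell\text{ arbitrary}).$$
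These forms have no other common zero, and their differentials span the cotangent space at each $a_j$. By Bertini's theorem, $k-1$ general real members meet transversally. Their intersection is connected, being a complete intersection curve, and hence irreducible. This proves the claim.

Let $\Lambda$ be a union of $e+1$ disjoint real arcs $\Lambda_j\subset C\cap U_j$.

\emph{Step 3: the dimension count.} Suppose that $g=\sum_ig_i(u)y^i$ has degree at most $e$ and vanishes on the graph over $\Lambda$. View $g$ and the $f_j$ in $\R(C)[y]$. If $g$ and $f_j$ were coprime there, a B\'ezout identity would give a nonzero regular function on the affine part of $C$ that vanishes on $\Lambda_j$. This is impossible. Thus $g$ shares a nonconstant factor with each of $f_0,\dots,f_e$. These are pairwise coprime in $\R(C)[y]$, because $R_{ij}(a_0)\neq0$. As $\deg_yg\leq e$, all the $g_i$ vanish on $C$.

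Consequently, the number $m$ in Lemma \ref{cluster} is the sum of the values of the Hilbert function of $C$ at $0,\dots,e$. This is the coefficient of $t^e$ in
$$(1+t+\dots+t^{s-1})^{k-1}(1-t)^{-3},$$
so $m\geq s^{k-1}(e-ks)^2/2$. The lemma now provides at least
$$(m-e-1)\lfloor e/s\rfloor^{k-1}\geq\tfrac12(e-ks)^{n}-(e+1)e^{n-2}$$
stable zeros. Since $s=O(\sqrt e)$, the assertion follows.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{gap}
There is a constant $c_n$, depending only on $n$, with the following property. If $K$ is not semi-algebraic, then for every $d$,
$$N_d(K)\geq\tfrac32\,d^n-c_n\,d^{\,n-1/2}.$$
\end{theorem}

\begin{proof}
If a nonzero polynomial $f$ vanished on $\partial K$, then $K$ would be the closure of a union of components of $\{f\neq0\}$, hence semi-algebraic. So $\partial K$ is Zariski dense.

Take a countable dense subset of $\partial K$ consisting of points with a unique supporting hyperplane. Choose the $y$-axis parallel to none of these hyperplanes. Then the union of the two sheets is dense in $\partial K$, so one of them is Zariski dense. After a reflection, it is the lower one. Fix $c_0\in J$. The graph of $\varphi_-$ is still Zariski dense over one of the open sets $\{\varphi_->c_0\}$ and $\{\varphi_-<c_0\}$, which we call $U$.

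Let $G$ be given by Proposition \ref{dense} for this graph and $e=d-1$. With $\theta$ as in Remark \ref{grid}, put
$$h=(y-c_0)G+\eta\theta,\qquad T(y)=\pm(y-t_1)\cdots(y-t_d).$$
For small $\eta>0$, the map $h$ retains the stable zeros of $G$. Next take $t_1,\dots,t_d$ distinct and close to $c_0$. Then $h$ has $d^{n-1}$ stable zeros on each of the $d$ slices $y=t_i$. Since $\varphi_--c_0$ has constant sign on $U$, one choice of sign makes $T$ positive on the compact parts of the lower sheet which carry the stable zeros. Lemma \ref{flat} gives
$$N_d(K)\geq d^n+\tfrac12(d-1)^n-c\,(d-1)^{n-1/2},$$
and the theorem follows.
\end{proof}

The following example shows that $3/2$ cannot be increased when $n=2$.

\begin{example}
Let $K=\{x\in\R^2:x_2\geq\exp x_1\}$. Almost every $P\in\Po_d$ has at most $d^2$ zeros. A boundary solution $(t,\exp t)$ satisfies
$$P_1(t,\exp t)+P_2(t,\exp t)\exp t=0.$$
The left-hand side is a combination of the $\binom{d+3}{2}$ functions $t^i\exp(jt)$ with $i+j\leq d+1$, and it is nontrivial for almost every $P$. By repeated use of Rolle's theorem, it has fewer than $\binom{d+3}{2}$ real zeros. Together with Theorem \ref{gap}, this gives $N_d(K)/d^2\to3/2$.
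\end{example}

\section{Semi-algebraic constraint sets}\label{sec:alg}

In this section, we find the two leading terms of $N_d(K)$ for every semi-algebraic $K$, and then the exact value in the nonsingular case.

\subsection{The asymptotic formula}

The \emph{degree of the boundary} of a semi-algebraic set $K$ is the least degree $\delta$ of a nonzero polynomial vanishing on $\partial K$.

\begin{theorem}\label{two}
If $K$ is semi-algebraic and its boundary has degree $\delta$, then
$$N_d(K)=d^n+\delta d^{n-1}+O(d^{n-2})\qquad(d\to\infty).$$
\end{theorem}

\begin{proof}
The case $K=\R^n$ follows from B\'ezout's theorem and a product example, so we exclude it. Let $f=f_1\cdots f_m$ have degree $\delta$ and vanish on $\partial K$, where $f_j$ is irreducible over $\R$ and has degree $\delta_j$. By minimality of $\delta$, the vector $\nabla f_j\prod_{i\neq j}f_i$ is nonzero at some point $p_j\in\partial K$. Near any such point, $\partial K$ is contained in the smooth hypersurface $\{f_j=0\}$, and coincides with it by invariance of domain. Having a nonsingular real zero, $f_j$ is irreducible over $\C$.

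In general coordinates, the tangent hyperplanes at the $p_j$ are neither vertical nor horizontal, and the heights $y_j$ of the $p_j$ are distinct. Thus each $p_j$ lies on a sheet and $y_j\in J$. We number the factors so that $y_1<\dots<y_m$.

\emph{Upper bound.} Let $S\subset K$ be an open subset of a manifold
$$\{g_1=\dots=g_{n-l}=0,\ \Delta\neq0\},$$
where the $g_i$ are polynomials and $\Delta$ is a maximal minor of their Jacobian matrix. Cramer's rule gives polynomial vector fields $\xi_1,\dots,\xi_l$ forming a basis of each tangent space of $S$. A solution in $S$ satisfies the $n$ equations $g_i=0$ and $\langle P,\xi_j\rangle=0$. By Sard's theorem, applied to the constant term of $P$, their zeros in $S$ are nondegenerate for almost every $P$. By B\'ezout's theorem, there are then at most $(d+O(1))^l\prod_i\deg g_i$ of them.

The sets $\{x\in\partial K:\partial_nf_j\prod_{i\neq j}f_i\neq0\}$ thus contribute at most $\sum_j\delta_j(d+O(1))^{n-1}$ solutions. The rest of $\partial K$ has dimension at most $n-2$. It is a finite union of sets $S$ with $l\leq n-2$, as one sees by taking nonsingular points of Zariski closures \cite[Section 3.3]{BCR} and inducting on dimension. So it contributes $O(d^{n-2})$. The interior contributes at most $d^n$.

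\emph{Lower bound.} Whenever $p_j$ and $p_{j+1}$ lie on different sheets, choose a number in $(y_j,y_{j+1})$. Call these numbers $c_1,\dots,c_r$, and put $f_{m+i}=y-c_i$ and $\delta_{m+i}=1$. Choose also $c_0\in J$ with $c_0<y_1$. For $1\leq j\leq m+r$, set
$$F_j=(y-c_0)\prod_{i\leq m+r,\ i\neq j}f_i .$$
Choose a graph $Y_j\subset\{f_j=0\}$ over a small ball in $\R^k$, with $F_j\,\partial_nf_j\neq0$ on $Y_j$. For $j\leq m$, let it be a neighbourhood of $p_j$ in its sheet. For $j=m+i$, let it be part of the slice at height $c_i$.

The projection $\{f_j=0\}\to\C^k$ is dominant. By Bertini's irreducibility theorem \cite[Th\'eor\`eme 6.3]{Jou}, the preimage of a general line is irreducible. Hence the restriction of $f_j$ to the vertical plane over a general real line through the ball is irreducible of degree $\delta_j$. Put $e=d-\delta-r$. On the arc which this plane cuts from $Y_j$, the polynomials of degree at most $e$ form a space of dimension
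$$\binom{e+2}{2}-\binom{e-\delta_j+2}{2}=\delta_jd+O(1).$$
Lemma \ref{cluster} with $s=1$ yields a map $G_j$ of degree at most $e$ with $\delta_jd^{n-1}+O(d^{n-2})$ stable zeros on $Y_j$. With $\theta$ as in Remark \ref{grid}, define
$$h=\sum_{j=1}^{m+r}F_jG_j+\eta\theta,\qquad T(y)=\pm\prod_{i=1}^r(y-c_i)\prod_{i=1}^{d-r}(y-t_i).$$
Both have degree at most $d$. On $Y_j$ we have $h=F_jG_j+\eta\theta$, so all these stable zeros are retained for small $\eta>0$.

Now take the $t_i$ distinct and close to $c_0$. By the choice of $c_1,\dots,c_r$, one of the two signs in $T$ is the one required by Lemma \ref{flat} at all the stable zeros on $Y_1,\dots,Y_m$. The lemma gives
$$N_d(K)\geq(d-r)d^{n-1}+(r+\delta)d^{n-1}+O(d^{n-2}),$$
which is the desired bound.
\end{proof}

Theorems \ref{gap} and \ref{two} together answer the question of the introduction.

\begin{corollary}
The following statements are equivalent:
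\begin{description}
\item[\rm(a)] $K$ is semi-algebraic;
\item[\rm(b)] $N_d(K)/d^n\to1$ as $d\to\infty$;
\item[\rm(c)] $N_d(K)<\frac32d^n-c_nd^{\,n-1/2}$ for at least one $d$.
\end{description}
When they hold, the degree of the boundary is $\lim_{d\to\infty}(N_d(K)-d^n)/d^{n-1}$.
\end{corollary}

\begin{example}
For a polyhedron, $\delta$ is the number of facets. This agrees with the value $(d+1)^n$ for $\R^n_+$. For the second-order cone, $\delta=2$. For the cone of positive semidefinite $r\times r$ matrices, $n=r(r+1)/2$ and $\delta=r$.
\end{example}

\subsection{The exact number for a nonsingular constraint}

Let $f$ be a polynomial of degree $\delta$, with homogenization $F(x_0,x)$. We assume that the convex set $K$ satisfies
\begin{equation}\label{smooth}
\begin{gathered}
K=\{f\leq0\}\text{ is compact, and}\\
F,\partial_1F,\dots,\partial_nF\text{ have no common zero in }\PP^n(\C).
\end{gathered}
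\end{equation}
The second condition holds for generic $f$, and also for $f=\sum_ix_i^\delta-1$.

Under \eqref{smooth}, one has $\partial K=\{f=0\}$. The leading form of $f$ is positive definite, since otherwise it would take a negative value and $K$ would be unbounded. In particular, $\delta$ is even. The boundary is smooth and contains no line segment, so its Gauss map is a homeomorphism onto the sphere.

We choose general linear coordinates. By Bertini's theorem,
$$W=\{F=\partial_3F=\dots=\partial_nF=0\}\subset\PP^n$$
is a transversal complete intersection, hence a smooth irreducible curve of degree $w=\delta(\delta-1)^{n-2}$. Moreover, the zeros of $\partial_1F$ and $\partial_2F$ on $W$ are simple, and none is common to both. Put $a=\partial_1f$ and $b=\partial_2f$. The direction of $(a,b)$ maps $W(\R)$ homeomorphically onto the unit circle. Let $I\subset W(\R)$ be the arc $\{a>0,\ b>0\}$. Let $p_+$ and $p_-$ be the two real zeros of $b$ on $W$, with $a(p_+)>0$.

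We use the following facts from \cite[Chapter V]{Ser}. Let $Z$ be the zero set of $\partial_1F$ on $W$. For divisors on $W\setminus Z$, write $D\sim_ZD'$ if $D-D'$ is the divisor of a rational function equal to $1$ on $Z$. The classes of degree zero form a commutative algebraic group, Rosenlicht's generalized Jacobian, which is here defined over $\R$. For a base point $o\in I$, the map $\alpha(p)=[p-o]$ is regular on $W\setminus Z$, and it pulls back nonzero invariant differentials to nonzero differentials. The same holds for ordinary linear equivalence $\sim$ and the corresponding map $\alpha_0$ into the Jacobian, which is compact.

\begin{lemma}\label{curve}
For all large $d$, there are real polynomials $A,B$ of degree at most $d$ such that, on $W$,
\begin{description}
\item[\rm(a)] $B$ has $wd$ simple zeros in $I$, and $A$ has the same nonzero sign at all of them;
\item[\rm(b)] $\tau=bB-aA$ has $w(d+\delta-1)-1$ simple zeros in $I\cup\{p_+\}$, and $B<0$ at all of them.
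\end{description}
\end{lemma}

\begin{proof}
Let $\Gamma$ and $\Gamma_0$ be the identity components of the real points of the generalized and the ordinary Jacobian. Both are connected abelian Lie groups, hence divisible. A nonzero differential cannot vanish along an arc. So there are disjoint finite sets $S,S_0\subset I\setminus\{o\}$ at which the derivatives of $\alpha$ and of $\alpha_0$, respectively, form bases of the two Lie algebras.

Fix an open arc $I'\subset I$ which contains $o$ and whose closure avoids $S\cup S_0$. Such bases exist in $I'$ too. Hence the sums of sufficiently many values of $\alpha$, or of $\alpha_0$, on $I'$ fill a set with nonempty interior. It follows that the differences $\alpha(p)-\alpha(q)$ with $p,q\in I'$ generate $\Gamma$. Since $\Gamma_0$ is compact, it also follows that for every large $N$, each element of $\Gamma_0$ is a sum of exactly $N$ values of $\alpha_0$ on $I'$.

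The divisor of $\partial_2F$ is $p_++p_-+R$, where $R$ is a sum of pairs of conjugate points. The section $W_\infty$ of $W$ by the hyperplane at infinity is also such a sum. The class of $z+\bar z-2o$ lies in the identity component, because $z$ can be joined to $o$ by a path. Therefore there are effective divisors $D_+,D_-$, and then, for every large $d$, an effective divisor $E$, such that
$$2D_+-2D_-\sim_ZR,\qquad 2D_-+2E\sim dW_\infty,$$
where $D_+-S$, $D_-$ and $E-S_0$ are effective and supported in $I'$. The divisors $D_B=2D_-+2E$ and $D_\tau=2D_++2E$ satisfy
\begin{equation}\label{rel}
D_B\sim dW_\infty,\qquad D_\tau-D_B\sim_ZR.
\end{equation}

We now separate the points. Replace each summand $2p$ of $D_B$ by the two ends of a very short arc near $p$, with all these arcs disjoint. By the inverse function theorem, a small shift of the arcs belonging to $S_0$ restores the first relation in \eqref{rel}. Then split $D_\tau$ in the same way, avoiding the arcs already used, and shift the arcs belonging to $S$ to restore the second relation. Thus \eqref{rel} holds with $D_B$ and $D_\tau$ consisting of the ends of mutually disjoint closed arcs in $I$.

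A smooth complete intersection is projectively normal. Hence a real form $B$ of degree $d$ cuts out $D_B$. Let $\psi$ be the rational function with divisor $D_\tau-D_B-R$ which equals $1$ on $Z$. It is real by uniqueness. Then $\tau=\psi B\,\partial_2F$ is a section of $\mathcal O_W(d+\delta-1)$ with divisor $D_\tau+p_++p_-$. Since $B\,\partial_2F-\tau$ vanishes on $Z$, it equals $A\,\partial_1F$ for a real form $A$ of degree $d$. We set $x_0=1$.

Outside its own short arcs, $B$ has constant sign on $W(\R)$. Replacing $(A,B)$ by $(-A,-B)$ if necessary, we make this sign negative, which gives (b). Likewise, $\tau$ has constant sign on $I$ outside its own short arcs. As $A=-\tau/a$ at the zeros of $B$, we get (a).
\end{proof}

\begin{theorem}\label{exact}
Assume \eqref{smooth}. For all sufficiently large multiples $d$ of $\delta(\delta-1)$,
$$N_d(K)=d^n+\delta\sum_{j=0}^{n-1}(\delta-1)^{n-1-j}d^{\,j}-1 .$$
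\end{theorem}

\begin{proof}
\emph{Upper bound.} By Sard's theorem, for almost every $P$ each boundary solution gives a nondegenerate solution of
\begin{equation}\label{kkt}
f(x)=0,\qquad P(x)+\lambda\nabla f(x)=0
\end{equation}
with $\lambda>0$. Substitute $\lambda=\mu^{d-\delta+1}$ and homogenize. This gives one equation of degree $\delta$ and $n$ equations of degree $d$ in $\PP^{n+1}$. At the point $x_0=x_1=\dots=x_n=0$, their initial forms are $F,\partial_1F,\dots,\partial_nF$. So this point is an isolated solution of multiplicity $\delta(\delta-1)^n$. By B\'ezout's theorem, the number of boundary solutions is at most
$$\delta\,\frac{d^n-(\delta-1)^n}{d-\delta+1}=\delta\sum_{j=0}^{n-1}(\delta-1)^{n-1-j}d^{\,j}.$$
There are at most $d^n$ interior solutions. The sum of these two bounds is even, whereas the number of solutions is odd by Proposition \ref{ae}.

\emph{Lower bound.} Put $v_j=\partial_{j+1}f$ and $m_j=d/(\delta-1)$ for $2\leq j<n$. Put $v_n=-f$ and $m_n=d/\delta$. Let
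$$W_j=\{x\in\R^n:v_{j+1}=\dots=v_n=0\},$$
so that $W_1=W(\R)$, $W_{n-1}=\partial K$ and $W_n=\R^n$. We work near $W_1$, where the gradients of $v_2,\dots,v_n$ are independent. Set
$$\sigma_1=w(d+\delta-1)-1,\qquad \sigma_j=wd\,m_2\cdots m_j\quad(2\leq j\leq n).$$
For $j=2,\dots,n$, we construct $P_1,\dots,P_j$ of degree at most $d$ with two properties:
\begin{description}
\item[\rm(i)] $(P_1,\dots,P_j)$ has $\sigma_j$ nondegenerate zeros on $W_j$ at which $v_j>0$;
\item[\rm(ii)] the system $P_i+\lambda\,\partial_if=0$, $i\leq j$, has $\sigma_1+\dots+\sigma_{j-1}$ nondegenerate solutions in $W_{j-1}\times(0,\infty)$.
\end{description}

For $j=2$, take $A,B$ from Lemma \ref{curve}. Through each zero of $B$ on $W_1$ passes an arc of $W_2\cap\{B=0\}$ parametrized by $v_2$. Let $T_2$ have degree $m_2-1$ and small simple positive roots, with the sign of $T_2(0)$ opposite to the sign in Lemma \ref{curve}(a). Put
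$$P_1=B,\qquad P_2=A+Mv_2T_2(v_2).$$
For large $M$, the function $P_2$ has $m_2$ simple zeros on each of these arcs, close to the roots of $v_2T_2(v_2)$. The zero near $0$ has $v_2>0$ by the choice of sign, so (i) holds. On $W_1$, the system in (ii) is equivalent to $\lambda=-B/a$ and $\tau=0$ wherever $a>0$. Hence (ii) follows from Lemma \ref{curve}(b).

Suppose that (i) and (ii) hold for some $j<n$. Through each zero in (i) passes an arc of $W_{j+1}\cap\{P_1=\dots=P_j=0\}$ parametrized by $v_{j+1}$. Let $T_{j+1}$ have degree $m_{j+1}$ and small simple positive roots, with $T_{j+1}(0)=-1$. Put $P_{j+1}=\varepsilon T_{j+1}(v_{j+1})$ with $\varepsilon>0$. Then (i) holds for $j+1$.

The system in (ii) is now posed on $W_j\times\R$, and its new equation is
$$\lambda v_j=\varepsilon .$$
For $\varepsilon=0$, it has two kinds of nondegenerate solutions: those from (ii), with $v_j=0$ and $\lambda>0$, and those from (i), with $\lambda=0$ and $v_j>0$. For small $\varepsilon>0$, all of them persist and have $\lambda>0$. This completes the induction.

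For $j=n$, property (i) gives $\sigma_n=d^n$ zeros of $P$ in $\inte K$. Property (ii) gives
$$\sigma_1+\dots+\sigma_{n-1}=\delta\sum_{j=0}^{n-1}(\delta-1)^{n-1-j}d^{\,j}-1$$
solutions of \eqref{kkt} with $\lambda>0$. Their points $x$ are distinct, since $\nabla f\neq0$ on $\partial K$. All these solutions are nondegenerate, so they persist on a neighbourhood of $P$ in $\Po_d$.
\end{proof}

\begin{example}
For the Euclidean ball and all large even $d$, one has
$$N_d(K)=d^n+2(d^{n-1}+\dots+d)+1.$$
\end{example}

\begin{remark}
We have not determined whether the constant $3/2$ in Theorem \ref{gap} is optimal for $n\geq3$. For a polytope, B\'ezout's theorem bounds $N_d(K)$ by the sum of $d^{\dim\Theta}$ over its nonempty faces $\Theta$. Theorem \ref{two} shows that the two leading terms of this sum are attained. We do not know whether the next term always is.
\end{remark}

\end{document}
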